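\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bbN}{\mathbb N}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\src}{src}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\pay}{pay}
\DeclareMathOperator{\inflow}{in}
\DeclareMathOperator{\outflow}{out}
\DeclareMathOperator{\supp}{supp}

\title{Approximating One-Player Energy Games with a Fixed Number\\
of Bounded Resources in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

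\begin{document}
\maketitle

\begin{abstract}
We study one-player energy games with $d$ resources, whose weights may
have either sign and are written in binary. Each resource has a lower
bound and a strict, weak or soft upper bound. Reachability is
\PSPACE-hard already for one strict or two weak upper bounds. We prove
that, for every fixed~$d$, this hardness disappears once all bounds, the
lower ones included, may be missed by a fraction~$\eps$ of the capacity,
and violation budgets may grow by a factor $1+\eps$. On inputs of
size~$n$, a deterministic algorithm running in time $(n/\eps)^{O(d)}$
establishes either that the relaxed game is won or that the original game
is lost. The same holds for infinite runs, also with a bound on the
long-run average of violations. For fixed~$d$, the least capacity needed
to reach a target has a fully polynomial approximation scheme.

The reachability result extends to Markov decision processes with a
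deadline written in binary. For fixed~$d$, in time polynomial in $n$,
$1/\eps$ and $\log(1/\delta)$, we compute a strategy for the relaxed
bounds and deadline whose success probability is at most $\delta$ below
the optimum for the original ones. The proof rounds occupation measures
instead of runs, with an error per step that is exponentially small
although the grid has polynomial size.
\end{abstract}

\section{Introduction}

\paragraph{Energy games with bounded resources.}
In an energy game, every move produces or consumes resources, and a
controller has to carry out a task while the accumulated amounts stay
within given bounds~\cite{CdAHS03,BFLMS08}. A lower bound on a single
resource is easy to handle in one-player arenas. But batteries and tanks
also have a capacity, and a strict upper bound makes one-player
reachability \PSPACE-complete~\cite{FJ13,HMR19}. The standard algorithm
explores all energy levels, of which there are exponentially many.

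H\'elou\"et, Markey and Raha~\cite{HMR19} pointed out that capacities are
seldom as rigid as this model assumes, and studied two relaxations. Under
a \emph{weak} upper bound, excess energy is lost. They solve one-player
reachability for one such resource in polynomial time. Under a
\emph{soft} upper bound, the level may exceed a threshold, within a budget
on the number, duration or amount of violations. They show that this
problem is still \PSPACE-complete. Weak upper bounds also become
\PSPACE-hard as soon as there are two resources
(see Proposition~\ref{prop-limits}). This leaves the question of whether
some mild relaxation makes bounded energy constraints tractable beyond the
case of a single battery.

We show that it is enough to allow a small relative tolerance on the
bounds. For any fixed number of resources, and any mixture of strict, weak
and soft upper bounds, one-player reachability with tolerance~$\eps$ is
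solved in time polynomial in $1/\eps$ and in the size of the input. No
assumption is made on the signs of the weights, the cycles of the arena or
the length of the runs. It follows that the least sufficient capacity,
which is \PSPACE-hard to compute, has a fully polynomial approximation
scheme. We obtain the same complexity for infinite runs with a mean-payoff
constraint on violations, an extension proposed in~\cite{HMR19}. The
method also handles a random environment, given a deadline in binary. It
does not handle an adversarial one.

The difficulty is that winning runs can be exponentially long, so that
errors made by rounding weights or energy levels add up. We work instead
with the occupation measure of a strategy, which records how often each
action is played at each energy level. Shifting the initial level shifts
the whole measure. A single random shift, drawn at the start of the play,
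therefore makes the measure very smooth, and the tolerance is spent only
once. A measure that smooth can be described, up to an exponentially small
error, by nonnegative coefficients on a grid of polynomial size. We find
these coefficients by linear programming.

\paragraph{Related work.}
Exact algorithms and lower bounds for several resources are given
in~\cite{FJLS11}, optimal capacities are studied in~\cite{JLR13}, and the
long-run average of the energy level in~\cite{BMRLL15}. In Markov decision
processes, the exact probability of meeting one binary budget is already
hard to optimize~\cite{HK15}, while almost-sure objectives are tractable
for one resource that is only consumed or fully reloaded~\cite{BBNOTT20}.

Relaxing the constraints is a standard way of approximating knapsack
problems and integer programs, where only the final sum is constrained;
see~\cite{BCCJZ} for a recent instance. The closest result to ours is due
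to McMahan and Zhu~\cite{MZ24}. They give approximation schemes for
finite-horizon Markov decision processes with a constant number of
budgets, which must be met at all times and may be slightly exceeded.
Their running time is polynomial in the horizon, and hence exponential for
the games considered here. Ours is polynomial in its logarithm. We know of
no earlier polynomial scheme for several bounded resources with weights of
both signs and runs of exponential length.

The ingredients of our proof come from other areas. Linear programs over
occupation measures are classical~\cite{Put94}, and so are their
finite-dimensional approximations~\cite{dFVR03,LHPT08}. Smoothing a
control problem by averaging shifted copies of it is the idea behind
Krylov's method of shaking the coefficients~\cite{Kry00}. Our rounding
operator is a dithered quantizer, whose error is known to have low-order
moments independent of the input~\cite{GS93}. This is the property of
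B-splines expressed by the Strang--Fix conditions~\cite{SF73}.

\section{Preliminaries}

We write $[l;u]$ for the set of integers between $l$ and~$u$. A
\emph{box} is a nonempty product of such sets.

\begin{definition}
A \emph{stochastic arena} $G$ of dimension $d\geq1$ has a finite set $Q$
of states, an initial state~$q_0$, and a finite set $A$ of actions. Each
action $a$ has a source $\src(a)\in Q$ and a finite set of \emph{edges}.
Each edge has a weight in~$\bbZ^d$, a target in~$Q$ and a positive
rational probability, and these probabilities sum to~$1$. We write
$p_a(w,q)$ for the total probability of the edges of $a$ with weight $w$
and target~$q$. In a \emph{one-player arena}, each action has one edge.
\end{definition}

A stochastic arena is thus a weighted Markov decision process. A
\emph{path} is a sequence of consecutive edges starting in~$q_0$. After
each finite path, a \emph{strategy} either picks an action of the current
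state or stops the play. Strategies may use memory and randomness.

\begin{definition}
An \emph{energy specification} $\Phi$ gives each resource $i\in[1;d]$ a
capacity $U_i\in\bbN$, an initial level in $[0;U_i]$, and one of the
following types.
\begin{itemize}
\item \emph{Strict}: an edge of weight $w$ changes the level $\ell$ into
  $\ell+w_i$. The level must stay in $[0;U_i]$.
\item \emph{Weak}: the new level is $\min(U_i,\ell+w_i)$. It must stay at
  least~$0$.
\item \emph{Soft}: the rules of the strict type apply. In addition, there
  are a soft bound $S_i\in[0;U_i]$ and a budget $V_i\in\bbN$. A
  \emph{violation} is a position of the path at which $\ell>S_i$. One of
  three measures, chosen in~$\Phi$, must be at most~$V_i$: the number of
  violations~($\#$), the largest number of consecutive
  violations~($\overline\#$), or the sum of $\ell-S_i$ over all
  violations~($\Sigma$).
\end{itemize}
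A finite or infinite path is \emph{$\Phi$-feasible} if it meets all these
requirements.

Let $\eps\in(0,1]$ and $\Delta_i=\lfloor\eps U_i\rfloor$. The
\emph{relaxation} $\Phi^\eps$ has the same initial levels and types
as~$\Phi$. Its lower bounds are $-\Delta_i$ instead of~$0$, and it replaces
$U_i$, $S_i$ and $V_i$ with $U_i+\Delta_i$, $S_i+\Delta_i$ and
$(1+\eps)V_i$.
\end{definition}

For $d=1$, the three types are the three kinds of upper bounds studied
in~\cite{HMR19}.

\begin{remark}\label{rem-reserve}
The relaxation does not require the system to run out of energy. After a
shift by~$\Delta_i$, it amounts to keeping the lower bound at~$0$, starting
with a reserve of $\Delta_i$ extra units, and raising $U_i$ and $S_i$
by~$2\Delta_i$. Proposition~\ref{prop-limits} shows that the problem stays
hard without the reserve.
\end{remark}

We consider the following problems, where $R\subseteq Q$ is a set of
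target states.
\begin{itemize}
\item {\bfseries Gap reachability:} given a one-player arena, $\Phi$, $R$
  and~$\eps$, answer \emph{yes} if some $\Phi$-feasible path ends in~$R$,
  and \emph{no} if no $\Phi^\eps$-feasible path does. In the remaining
  case, both answers are allowed.
\item {\bfseries Capacity minimization:} given a one-player arena, $R$,
  and a type (strict or weak) for each resource, find the least common
  capacity $W^*$ for which a feasible path ends in~$R$. Here weak
  resources start full, and strict ones start at freely chosen levels.
\end{itemize}
Stochastic and infinite-run versions of the first problem are stated in
Theorems~\ref{thm-stoch} and~\ref{thm-mp}.

Throughout, $n$ is the size of the whole input, with all integers and
fractions in binary. In particular, $n$ accounts only for the logarithm of
a deadline~$T$ or of an inverse precision~$1/\delta$. All our algorithms
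are deterministic. A strategy that we output is called \emph{efficient} if
it keeps $n^{O(1)}$ bits of memory between moves and spends time
$(n/\eps)^{O(d)}$ per move, a random choice with computed rational
probabilities counting as one operation. Table~\ref{tab} lists the
results.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l||l|l|}
\hline
Objective & Arenas & Exact problem & In time $(n/\eps)^{O(d)}$\\
\hline\hline
Reachability with a deadline & stochastic & \PSPACE-hard &
 strategy for $\Phi^\eps$ (Thm.~\ref{thm-stoch})\\ \hline
Reachability & one-player & \PSPACE-hard &
 gap problem (Thm.~\ref{thm-reach})\\ \hline
Capacity minimization & one-player & \PSPACE-hard &
 factor $1+\eps$ (Thm.~\ref{thm-cap})\\ \hline
Infinite runs, mean violation & one-player & \PSPACE-hard &
 gap problem (Thm.~\ref{thm-mp})\\ \hline
\end{tabular}
\caption{Exact and relaxed problems. The lower bounds hold for one strict
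resource, by \cite{FJ13,HMR19} and Proposition~\ref{prop-limits}.}
\label{tab}
\end{table}

\section{Discounted games with relaxed guards}\label{sec-core}

We first explain why the usual rounding techniques do not apply.

\begin{example}
Take one strict resource with capacity $2m$ and initial level~$0$. The
arena has a cycle $q_0\xrightarrow{+m}q_1\xrightarrow{-m+1}q_0$, and an
edge of weight $-m$ from $q_0$ to the target. The target is reached after
$m$ rounds. If $-m+1$ is replaced with~$-m$, it is unreachable even
under~$\Phi^\eps$, for all $\eps<1/2$. So the answer to the gap problem can
depend on the last bit of a weight. Unbiased random rounding of the level
after each move does not solve this. In the second arena it creates a
random walk, which may climb high enough to pay for the last edge.
\end{example}

We reduce all our problems to the following one, in which the constraints
are attached to actions.

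\begin{definition}
A \emph{guarded arena} $H$ is a stochastic arena together with
\emph{scales} $B_1,\dots,B_d\in\bbN$, an initial vector $x^0\in\bbZ^d$ and,
for each action~$a$, a rational reward $r(a)\in[0,1]$ and a box
$\Gamma_a\subseteq\prod_i[0;B_i]$, called its \emph{guard}.

Its \emph{configurations} are the pairs $(q,x)\in Q\times\bbZ^d$, and plays
start in $(q_0,x^0)$. Action $a$ is allowed in $(q,x)$ if $\src(a)=q$ and
$x\in\Gamma_a$. It leads to $(q',x+w)$ with probability $p_a(w,q')$.
Stopping is always allowed. The relaxation $H^\eps$ is obtained by
replacing each guard $\prod_i[l_i;u_i]$ with
$\prod_i[l_i-\lfloor\eps B_i\rfloor;u_i+\lfloor\eps B_i\rfloor]$.

For $\lambda\in[0,1)$, the payoff $\pay_\lambda(\sigma)$ of a strategy is
the expectation of $\sum_t\lambda^tr(a_t)$, where $a_0,a_1,\dots$ are the
actions played. The value $\val_\lambda(H)$ is the supremum of the payoffs.
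\end{definition}

For the rest of this section, fix $H$ and rationals $\lambda\in[0,1)$ and
$\eps,\delta\in(0,1]$. Let
\[
\Lambda=\frac1{1-\lambda},\qquad
k=\bigl\lceil\log_2(10d\Lambda^2/\delta)\bigr\rceil,\qquad
\eta=d\,2^{1-k}.
\]
Then $k=O(n)$ and $5\eta\Lambda^2\leq\delta$. In each coordinate we use a
fine width $g_i$ and a coarse width~$h_i$. If $\eps B_i\geq48k$, we set
$g_i=\lfloor\eps B_i/(24k)\rfloor\geq2$ and $h_i=11g_i$. Otherwise we set
$g_i=h_i=1$.

Let $u_g$ be the uniform distribution on $[0;g-1]$, and $u_g^{*k}$ its
$k$-fold convolution. We define three probability distributions
on~$\bbZ^d$:
\[
\varphi(x)=\prod_iu_{g_i}^{*k}(x_i),\qquad
\psi(x)=\prod_iu_{h_i}^{*k}(x_i),\qquad
\kappa=\varphi*\varphi*\psi*\psi .
\]
Since $2k(g_i-1)+2k(h_i-1)\leq\eps B_i$ in both cases, we have
\begin{equation}\label{eq-supp}
\supp\kappa\subseteq\textstyle\prod_i[0;\lfloor\eps B_i\rfloor].
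\end{equation}
Our \emph{grid} is $Z=\prod_ig_i\bbZ$, and $\gamma=\prod_ig_i$ is its
index in~$\bbZ^d$. For a finitely supported real function $f$ on~$\bbZ^d$,
let $\norm f=\sum_x|f(x)|$ and $f^+=\max(f,0)$. Writing $\one$ for
indicator functions, we set
\[
Ff=\varphi*f,\qquad Cf=\psi*f,\qquad Df=\gamma\cdot\one_Z\cdot Ff .
\]
The operators $F$ and $C$ add fine and coarse noise. The operator $D$ adds
fine noise conditioned on landing on the grid, so it is a form of random
rounding.

\begin{lemma}\label{lem-markov}
The linear operators $F$, $C$ and $D$ preserve pointwise inequalities and
the sum $\sum_xf(x)$, and they do not increase the norm.
\end{lemma}

\begin{proof}
It suffices to check that they map each $\one_x$ to a probability
distribution. This is clear for $F$ and~$C$. As $u_g$ is uniform
modulo~$g$, so is~$u_g^{*k}$. Hence $\varphi$ gives mass $1/\gamma$ to
every coset of~$Z$, and $D\one_x$ has mass~$1$.
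\end{proof}

Unlike $F$, the operator $D$ does not commute with translations. The next
lemma shows that the two operators are almost equal once coarse noise has
been added. The error is exponentially small in~$k$, although the noise
extends over only $O(k)$ grid steps.

\begin{lemma}\label{lem-dither}
For every finitely supported $f$, we have $\norm{CDf-CFf}\leq\eta\norm f$.
\end{lemma}

\begin{proof}
By linearity, we may assume $f=\one_x$. Then $CDf$ and $CFf$ are product
distributions, so their distance is at most the sum of the distances
between their factors. It thus suffices to prove the bound $2^{1-k}$ in
dimension one. If $g=1$, then $D=F$. So assume $g\geq2$ and $h=11g$.

We identify a function $f$ with the Laurent polynomial $\sum_jf(j)X^j$.
Convolution becomes multiplication, and the norm is submultiplicative. We
have
\[
F\one_x=P(X):=X^x\Bigl(\frac{1+X+\dots+X^{g-1}}g\Bigr)^k,
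\qquad
D\one_x=\sum_{\omega^g=1}P(\omega X),
\]
where $\omega$ ranges over the complex $g$-th roots of unity. Let
$\mu=D\one_x-F\one_x=\sum_{\omega\neq1}P(\omega X)$. Each $\omega\neq1$ is
a root of $P$ of order~$k$, so $\mu$ vanishes at $1$ to order at least~$k$.
Moreover, $X^{-x}\mu$ is a polynomial of degree at most $k(g-1)$. Hence
\[
\mu=X^x(1-X)^k\nu
\]
for a polynomial $\nu$ of degree at most $k(g-2)$.

As a power series, $\nu$ is the product of $X^{-x}\mu$ and
$(1-X)^{-k}=\sum_j\binom{j+k-1}{k-1}X^j$. Only the terms with
$j\leq k(g-2)$ contribute to its coefficients of degree at most $k(g-2)$.
Since $\norm\mu\leq2$, we get
\[
\norm\nu\leq2\sum_{j=0}^{k(g-2)}\binom{j+k-1}{k-1}
=2\binom{k(g-1)}k\leq2(\mathrm eg)^k .
\]
Finally, $C$ is multiplication by $\bigl((1-X^h)/(h(1-X))\bigr)^k$.
Therefore $C\mu=X^x\nu\cdot\bigl((1-X^h)/h\bigr)^k$, and
\[
\norm{C\mu}\leq2(\mathrm eg)^k(2/h)^k=2(2\mathrm e/11)^k\leq2^{1-k}.
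\qedhere
\]
\end{proof}

We now turn to occupation measures. We consider families $y=(y_a)_{a\in A}$
of finitely supported functions on~$\bbZ^d$, and we view functions on
configurations as families indexed by~$Q$. The three operators act on each
member of a family, and the norm of a family is the sum of the norms of
its members. Let $r(y)=\sum_{a,x}r(a)y_a(x)$, and
\begin{gather*}
\outflow(y)(q,x)=\sum_{a:\,\src(a)=q}y_a(x),\qquad
\inflow(y)(q,x)=\sum_{a,w}p_a(w,q)\,y_a(x-w),\\
\partial y=\outflow(y)-\lambda\inflow(y).
\end{gather*}
Then $\norm{\partial y}\leq2\norm y$. The effect of an action does not
depend on~$x$, so \emph{$\partial$ commutes with $F$ and~$C$}. We write
$\iota$ for the indicator function of the initial configuration.

Our linear program has a variable $y_a(z)\geq0$ for each action $a$ and
each $z\in Z\cap(\Gamma_a+\supp\varphi)$. It also has a variable
$s(q,z)\geq0$ for each state $q$ and each $z$ in
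$Z_0=Z\cap\prod_i[0;2B_i]$. All other values of $y$ and $s$ are zero. The
program is
\begin{equation}\label{eq-lp}\tag{LP}
\text{maximize } r(y)\quad\text{subject to}\quad
\norm y\leq\Lambda,\qquad \norm s\leq2\eta\Lambda,\qquad
DC(\partial y-F\iota)\leq s .
\end{equation}

\begin{lemma}\label{lem-size}
For every nonnegative assignment of the variables, the function
$DC(\partial y-F\iota)$ is nonpositive outside $Q\times Z_0$.
Program~\eqref{eq-lp} can be built and solved in time $(n/\eps)^{O(d)}$.
\end{lemma}

\begin{proof}
This function is at most $DC\outflow(y)$, which vanishes outside
$Q\times Z_0$ by~\eqref{eq-supp}. So the last constraint only has to be
written on $Q\times Z_0$. We have $g_i\geq\eps B_i/(48k)$ for all~$i$, and
hence $|Z_0|\leq(96k/\eps+1)^d$. There are at most $(|A|+|Q|)|Z_0|$
variables, and the two norm constraints are linear because the variables
are nonnegative.

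The coefficients are obtained from $\gamma$, $\lambda$, the $p_a(w,q)$, and
values of $\varphi*\psi$. These values can be computed exactly in
polynomial time. Indeed, for $1\leq i,j\leq2k$, expanding the generating
function gives
\begin{equation}\label{eq-spline}
(u_g^{*i}*u_h^{*j})(x)=\frac1{g^ih^j}
\sum_{\substack{0\leq i'\leq i,\ 0\leq j'\leq j\\ i'g+j'h\leq x}}
(-1)^{i'+j'}\binom i{i'}\binom j{j'}\binom{x-i'g-j'h+i+j-1}{i+j-1}.
\end{equation}
The program is bounded, and $y=0$, $s=0$ is feasible. An optimal rational
solution can thus be found in time polynomial in its size~\cite{Kha79}.
\end{proof}

The next two lemmas place the optimum of~\eqref{eq-lp} between the values
of $H$ and~$H^\eps$, up to~$\delta$. Each uses Lemma~\ref{lem-dither} once.

\begin{lemma}\label{lem-complete}
For every strategy $\sigma$ in~$H$, Program~\eqref{eq-lp} has a feasible
solution with $r(y)=\pay_\lambda(\sigma)$.
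\end{lemma}

\begin{proof}
Let
$y^\sigma_a(x)=\sum_t\lambda^t\Pr_\sigma[\text{$a$ is played at step $t$
from $(\src(a),x)$}]$.
Then $y^\sigma_a$ is supported in~$\Gamma_a$, and we have
$\norm{y^\sigma}\leq\Lambda$ and $r(y^\sigma)=\pay_\lambda(\sigma)$. The
expected discounted number of visits to each configuration is given by
$\iota+\lambda\inflow(y^\sigma)$. At most one action is played per visit,
so $\partial y^\sigma\leq\iota$.

Take $y=Dy^\sigma$. It has the required support, and the same norm and
reward as $y^\sigma$ by Lemma~\ref{lem-markov}. As $\partial$ commutes with
$F$ and~$C$,
\[
C(\partial y-F\iota)
=\partial(CD-CF)y^\sigma+CF(\partial y^\sigma-\iota)
\leq\partial(CD-CF)y^\sigma .
\]
By Lemma~\ref{lem-dither}, the right-hand side has norm at most
$2\eta\Lambda$. Applying $D$ preserves both the inequality and this bound.
So $s=\bigl(DC(\partial y-F\iota)\bigr)^+$ has norm at most $2\eta\Lambda$.
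It is supported in $Q\times Z_0$ by Lemma~\ref{lem-size}.
\end{proof}

\begin{lemma}\label{lem-sound}
Every feasible solution $(y,s)$ of~\eqref{eq-lp} yields a strategy $\sigma$
in $H^\eps$ with $\pay_\lambda(\sigma)\geq r(y)-\delta$. For the solution
computed in Lemma~\ref{lem-size}, this strategy is efficient.
\end{lemma}

\begin{proof}
We first smooth $y$ so that it is almost balanced on all configurations.
Let $\bar y=CFCy$ and $\bar\iota=CFCF\iota=\kappa*\iota$. Let also
$\beta=C(\partial y-F\iota)$, so that $D\beta\leq s$ and
$\norm\beta\leq2\Lambda+1\leq3\Lambda$. Then
\[
\partial\bar y-\bar\iota=CF\beta=CD\beta+(CF-CD)\beta
\leq Cs+(CF-CD)\beta .
\]
By Lemmas~\ref{lem-markov} and~\ref{lem-dither}, the function
$\rho=(\partial\bar y-\bar\iota)^+$ satisfies $\norm\rho\leq5\eta\Lambda$.

We now define a memoryless strategy~$\tau$, ignoring the guards for the
moment. Let
\[
m=\bar\iota+\rho+\lambda\inflow(\bar y)
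 =\max\bigl(\outflow(\bar y),\ \bar\iota+\lambda\inflow(\bar y)\bigr).
\]
In configuration $(q,x)$, strategy $\tau$ plays each action $a$ with source
$q$ with probability $\bar y_a(x)/m(q,x)$, and stops with the remaining
probability. If $m(q,x)=0$, then all these $\bar y_a(x)$ are zero, and
$\tau$ stops. Let $J(q,x)\in[0,\Lambda]$ be the payoff of $\tau$ from
$(q,x)$. Conditioning on the first move gives
\[
m(q,x)J(q,x)=\sum_{a:\,\src(a)=q}\bar y_a(x)
\Bigl(r(a)+\lambda\sum_{w,q'}p_a(w,q')J(q',x+w)\Bigr).
\]
Write $\langle f,J\rangle=\sum_{q,x}f(q,x)J(q,x)$. Summing over all
configurations, with finitely many nonzero terms, we obtain
$\langle m,J\rangle=r(\bar y)+\lambda\langle\inflow(\bar y),J\rangle$.
Hence
\[
r(y)=r(\bar y)=\langle\bar\iota,J\rangle+\langle\rho,J\rangle
\leq\langle\bar\iota,J\rangle+5\eta\Lambda^2
\leq\langle\bar\iota,J\rangle+\delta .
\]

The strategy $\sigma$ draws an offset $\xi$ with distribution $\kappa$ at
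the start of the play. From then on, it behaves in $(q,x)$ as $\tau$ does
in $(q,x+\xi)$. Its payoff is
$\sum_\xi\kappa(\xi)J(q_0,x^0+\xi)=\langle\bar\iota,J\rangle$. If it plays
$a$ in $(q,x)$, then $\bar y_a(x+\xi)>0$, and so
$x+\xi\in\Gamma_a+\supp\kappa$. Since also $\xi\in\supp\kappa$,
it follows from~\eqref{eq-supp} that $x$ lies in the relaxed guard of~$a$.
Thus $\sigma$ is a strategy in~$H^\eps$.

Finally, $\sigma$ only stores $\xi$ and the current configuration. Each
coordinate of $\xi$ is a sum of $4k$ uniform variables. The values of
$\bar y$, $\bar\iota$ and $m$ at a given point are computed from $y$ in
time $(n/\eps)^{O(d)}$ using~\eqref{eq-spline}.
\end{proof}

Taking for $v$ the optimum of~\eqref{eq-lp}, we have proved:

\begin{theorem}\label{thm-core}
Given a guarded arena $H$ of dimension $d$ and rationals $\lambda\in[0,1)$
and $\eps,\delta\in(0,1]$, one can compute in time $(n/\eps)^{O(d)}$ a
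rational $v$ and an efficient strategy $\sigma$ in $H^\eps$ such that
\[
\val_\lambda(H)\leq v\leq\pay_\lambda(\sigma)+\delta .
\]
\end{theorem}

\section{Energy reachability games with relaxed bounds}\label{sec-reach}

We now express energy specifications with guards. Fix a stochastic
arena~$G$, a specification $\Phi$ and $\eps\in(0,1]$. We build a guarded
arena $H$ of dimension at most~$2d$; its rewards will be chosen later. It
has a coordinate $x_i$ of scale $2U_i$ for each resource, starting at the
initial level. It also has a counter $c_i$ of scale $V_i$ for each soft
resource, starting at~$0$. Every guard requires $0\leq x_i\leq2U_i$ and
$0\leq c_i\leq V_i$ for all coordinates, and we only list the additional
conditions.

Each state $q$ is replaced with a chain of states from $q^{\rm in}$
to~$q^{\rm out}$, and $q_0^{\rm in}$ is initial. An edge of $G$ from $q$ to
$\tilde q$ now goes from $q^{\rm out}$ to~$\tilde q^{\rm in}$. It keeps its
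action, probability and weight, except that a weight $w_i>U_i$ on a weak
resource is replaced with~$U_i$. Consecutive states of a chain are joined
by a \emph{stage}, that is, a set of actions with one edge each. All chains
consist of the same stages, listed here resource by resource.
\begin{itemize}
\item For a weak resource, there is one stage for each $j\geq0$ with
  $2^j\leq U_i$. It offers to subtract $2^j$ from $x_i$ or to do nothing.
\item For a soft resource with measure~$\#$, there is one stage. It offers
  to add $1$ to~$c_i$, or to do nothing under the guard $x_i\leq S_i$.
\item For measure~$\overline\#$, the same stage is followed by one stage
  for each $j\geq0$ with $2^j\leq V_i$. That stage offers to do nothing,
  or to subtract $2^j$ from $c_i$ under the guard $x_i\leq S_i$.
\item For measure~$\Sigma$, let $\theta_i=\lfloor\eps U_i/2\rfloor+1$.
  There is one stage. For each integer $j$ with $0\leq j\leq U_i/\theta_i$,
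  it offers to add $j\theta_i$ to $c_i$ under the guard
  $x_i\leq S_i+j\theta_i+\theta_i-1$.
\end{itemize}
The last stage of the chain has a single action, of weight zero, with the
guard $x_i\leq U_i$ for all~$i$. We write $b$ for the number of stages. The
size of $H$ is polynomial in $n$ and~$1/\eps$. A path of $H$
\emph{projects} onto a path of $G$ by erasing the stages.

\begin{lemma}\label{lem-encode}
\begin{enumerate}
\item[(a)] There is a rule for crossing the chains, depending only on the
  path of $G$ seen so far, that turns every $\Phi$-feasible path into a
  path respecting the guards of~$H$.
\item[(b)] Every path that respects the guards of $H^{\eps/4}$ and ends in
  a state $q^{\rm out}$ projects onto a $\Phi^\eps$-feasible path.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The rule makes $x_i$ equal to the level of resource $i$ at the end of
each chain. For a weak resource, $x_i$ enters the chain in $[0;2U_i]$, and
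we subtract its excess over $U_i$ using the binary expansion of that
excess. Truncating a weight to $U_i$ does not change the result, since the
previous level is nonnegative.

For $\#$ and~$\overline\#$, we add $1$ to $c_i$ exactly at violations.
For~$\overline\#$, we also bring $c_i$ back to $0$ at all other positions.
For~$\Sigma$, we choose $j=\lfloor(x_i-S_i)^+/\theta_i\rfloor$, which adds
at most $(x_i-S_i)^+$. In each case $c_i$ stays in $[0;V_i]$, and all
guards hold.

(b) In $H^{\eps/4}$, the guards on $x_i$ are widened by
$\Delta_i'=\lfloor\eps U_i/2\rfloor$, and $2\Delta'_i\leq\Delta_i$. Because
of the last stage, at the end of each chain we have
\[
-\Delta'_i\leq x_i\leq U_i+\Delta'_i,\qquad
-\eps V_i/4\leq c_i\leq(1+\eps/4)V_i .
\]
For a strict or soft resource, $x_i$ is the level, which is therefore
within the relaxed bounds. For a weak resource, the level $\ell$ under
$\Phi^\eps$ is at least $x_i$ at the end of each chain. This holds for the
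first chain. If it holds before an edge of weight~$w$, then the next value
$x_i'$ is at most $x_i+w_i$ and at most $U_i+\Delta_i$, so
$x'_i\leq\min(U_i+\Delta_i,\ell+w_i)$. Thus $\ell\geq-\Delta_i$ throughout.

It remains to check the budgets. For $\#$ and~$\overline\#$, a chain
crossed with $x_i>S_i+\Delta_i$ increases $c_i$ by exactly~$1$. For~$\#$,
the counter never decreases, so there are at most $(1+\eps/4)V_i$
violations. For~$\overline\#$, the bounds on $c_i$ allow at most
$(1+\eps/2)V_i$ consecutive violations. For~$\Sigma$, action $j$ requires
$x_i\leq S_i+j\theta_i+2\Delta'_i$. It thus adds at least
$(x_i-S_i-\Delta_i)^+$ to~$c_i$, and the sum of violations is at most
$(1+\eps/4)V_i$.
\end{proof}

\begin{theorem}\label{thm-stoch}
Given a stochastic arena of dimension~$d$, a specification~$\Phi$, a target
set~$R$, a deadline $T\in\bbN$ in binary, and rationals
$\eps,\delta\in(0,1]$, one can compute in time $(n/\eps)^{O(d)}$ a rational
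$v$ and an efficient strategy $\sigma$ such that:
\begin{itemize}
\item every strategy reaches $R$ by a $\Phi$-feasible path of length at
  most $T$ with probability at most~$v$;
\item $\sigma$ reaches $R$ by a $\Phi^\eps$-feasible path of length at most
  $(1+\eps)T$ with probability at least $v-\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
Add a strict resource with capacity~$T$, initial level $0$ and weight $1$
on every edge. The two conditions on the length then follow from
feasibility. Build $H$ as above. For each $q\in R$, replace the actions of
$q^{\rm out}$ with one action of reward $1$ and weight zero, leading to a
new state without actions. All other rewards are~$0$. Let $T'=(T+1)(b+1)$
and $\lambda=1-\delta/(2T')$. Apply Theorem~\ref{thm-core} with parameters
$\eps/4$ and $\delta/2$ to obtain $v'$ and~$\sigma'$, and let
$v=v'+\delta/2$.

Suppose that a strategy in $G$ reaches $R$ by a $\Phi$-feasible path with
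probability~$p$. Follow it in $H$ using Lemma~\ref{lem-encode}(a), stop as
soon as the path is infeasible, and take the reward when it is offered.
With probability~$p$, the reward is collected within $T'$ steps. So
$v'\geq\lambda^{T'}p\geq p-\delta/2$, that is, $p\leq v$.

The strategy $\sigma$ simulates~$\sigma'$, keeping the configuration of $H$
in memory and crossing the chains internally. It is efficient, since $b$ is
polynomial. The reward is collected at most once, so $\sigma'$ collects it
with probability at least $\pay_\lambda(\sigma')\geq v-\delta$. When it
does, the path of $G$ is $\Phi^\eps$-feasible by Lemma~\ref{lem-encode}(b).
\end{proof}

In one-player arenas, no deadline is needed.

\begin{theorem}\label{thm-reach}
Gap reachability for one-player arenas of dimension~$d$, with any
combination of strict, weak and soft upper bounds, is solvable in time
$(n/\eps)^{O(d)}$.
\end{theorem}

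\begin{proof}
The feasible continuations of a feasible path depend only on its last
state, its last levels and, for each soft resource, the current number,
streak or sum of violations. A shortest feasible path to $R$ does not
repeat these data. Its length is therefore at most
$T=|Q|\prod_i(U_i+1)\prod_{i\text{ soft}}(V_i+1)$, a number with $O(n)$
bits.

Apply Theorem~\ref{thm-stoch} with this $T$ and $\delta=1/2$, and answer
\emph{yes} if and only if $v\geq1$. If a $\Phi$-feasible path to $R$
exists, then $v\geq1$. If $v\geq1$, then $\sigma$ succeeds with positive
probability, so a $\Phi^\eps$-feasible path to $R$ exists.
\end{proof}

The path itself may be too long to write down. When a $\Phi$-feasible path
to $R$ exists, Theorem~\ref{thm-stoch} with $\delta=2^{-n}$ gives an
efficient strategy that generates a $\Phi^\eps$-feasible one with
probability at least $1-2^{-n}$.

\begin{theorem}\label{thm-cap}
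Given an instance of capacity minimization of dimension $d$ in which $R$ is
reachable in the underlying graph, and $\eps\in(0,1]$, one can compute in
time $(n/\eps)^{O(d)}$ an integer between $W^*$ and $(1+\eps)W^*$.
\end{theorem}

\begin{proof}
To model the free initial levels, start the strict resources at~$0$ and add
a new initial state. It has, for each strict resource, a loop adding one
unit to that resource, and it has an edge of weight zero to~$q_0$. Every
capacity $W\geq W^*$ is sufficient. A simple path to $R$ shows that
$W^*\leq|Q|w_{\max}$, where $w_{\max}$ is the largest absolute value of a
weight entry.

For a capacity~$W$, run the algorithm of Theorem~\ref{thm-reach} with
parameter $\eps/2$. If it answers \emph{no}, then $W^*>W$. If it answers
\emph{yes}, then capacity $W+2\lfloor\eps W/2\rfloor$ is sufficient. This
follows from the shift of Remark~\ref{rem-reserve}, since strict resources
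may start at any level and starting full can only help a weak resource.

We maintain an integer answered \emph{no} (initially~$-1$, by convention)
and a larger one answered \emph{yes} (initially $|Q|w_{\max}$), and bisect
until they are consecutive, say $W-1$ and~$W$. This does not require the
answers to be monotone. Then
$W\leq W^*\leq W+2\lfloor\eps W/2\rfloor\leq(1+\eps)W^*$, and we output
$W+2\lfloor\eps W/2\rfloor$.
\end{proof}

\begin{remark}
The same bisection applies to the minimization of violations considered
in~\cite{HMR19}. Suppose that $R$ is reachable under $\Phi$ when a given
soft resource has budget~$V_{\max}$. In time $(n/\eps)^{O(d)}$, we find a
budget that is at most the least sufficient one, and with which $R$ is
reachable under~$\Phi^\eps$.
\end{remark}

\section{Infinite runs with relaxed bounds}\label{sec-mp}

Along an infinite run, it is natural to bound violations on average.
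Suppose that resource~$1$ is strict, and let $\ell_0,\ell_1,\dots$ be its
levels along an infinite path~$\pi$. Let $f(u)$ be either $u^+$ or the
indicator of $u>0$, and set
\[
\mathrm{mv}_S(\pi)=\limsup_{t\to\infty}\frac1t\sum_{j<t}f(\ell_j-S).
\]
This is the mean amount, or the frequency, of violations of the
threshold~$S$. For $S=0$ and $f(u)=u^+$, its value on feasible paths is the
average energy of~\cite{BMRLL15}.

\begin{theorem}\label{thm-mp}
Given a one-player arena of dimension~$d$, a specification $\Phi$ whose
first resource is strict, $S\in[0;U_1]$, and rationals $V\geq0$ and
$\eps\in(0,1]$, one can distinguish in time $(n/\eps)^{O(d)}$ between the
following cases:
\begin{enumerate}
\item[(i)] some $\Phi$-feasible infinite path $\pi$ has
  $\mathrm{mv}_S(\pi)\leq V$;
\item[(ii)] no $\Phi^\eps$-feasible infinite path $\pi$ has
  $\mathrm{mv}_{S+\Delta_1}(\pi)\leq V$.
\end{enumerate}
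\end{theorem}

The bound $V$ is not relaxed. Adding a first resource with capacity zero
and zero weights gives the plain infinite-run problem, for arbitrary
specifications.

\begin{proof}
Let $M=U_1+1$. In both cases, the terms being averaged along a feasible
path are at most~$M$, so we may assume $V\leq M$. Build $H$ as in
Section~\ref{sec-reach}, with one more stage: the one for $\Sigma$ or~$\#$,
according to~$f$, applied to resource $1$ and threshold~$S$. The increments
of this stage are not added to a counter. We call them \emph{costs}, and
give cost $0$ to all other actions. Lemma~\ref{lem-encode} still holds. By
its proof, the rule in (a) pays at most $f(\ell_j-S)$ at position~$j$, and
every path of $H^{\eps/4}$ pays at least $f(\ell_j-S-\Delta_1)$.

Give reward $1-c/(2M)$ to an action of cost~$c$. Each step of $G$
corresponds to $b+1$ actions of~$H$, so mean cost $V$ per step corresponds
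to mean reward
\[
\alpha=1-\frac V{2M(b+1)}\in[1/2,1].
\]
Let $N=|Q_H|\prod_i(3B_i+1)$, where $Q_H$ is the set of states of $H$ and
the $B_i$ are its scales. At most $N$ configurations of $H^{\eps/4}$ allow
an action. Every finite path thus decomposes into simple cycles of
configurations and at most $N$ further actions.

For a play, let $r_t$ be the sum of its first $t$ rewards, counting $0$
after it has stopped. Its discounted reward is
$(1-\lambda)\sum_{t\geq1}\lambda^{t-1}r_t$. If $r_t\leq\alpha't+N'$ for
all~$t$, the discounted reward is therefore at most $\alpha'\Lambda+N'$,
where $\Lambda=1/(1-\lambda)$. The same holds for lower bounds.

In case~(i), $H$ has an infinite path whose average rewards have lower
limit at least~$\alpha$. Some simple cycle on it has mean reward at
least~$\alpha$. Going to this cycle by a shortest path and repeating it
gives $r_t\geq\alpha t-N$ for all~$t$. Hence
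$\val_\lambda(H)\geq\alpha\Lambda-N$.

In case~(ii), every reachable simple cycle of $H^{\eps/4}$ has mean reward
less than~$\alpha$, since repeating it would otherwise give a path excluded
by~(ii). Such a mean is a fraction with denominator at most~$2MN$. It is
thus at most $\alpha-\zeta$, where $1/\zeta$ is $2MN$ times the denominator
of~$\alpha$. As $\alpha-\zeta\geq0$, all plays satisfy
$r_t\leq(\alpha-\zeta)t+N$, including those that stop. Hence
$\val_\lambda(H^{\eps/4})\leq(\alpha-\zeta)\Lambda+N$.

Choose $\lambda$ so that $\Lambda=(2N+2)/\zeta$; this number has
polynomially many bits. Apply Theorem~\ref{thm-core} with parameters
$\eps/4$ and $\delta=1$. It returns $v\geq\alpha\Lambda-N$ in case~(i), and
$v\leq\alpha\Lambda-N-1$ in case~(ii).
\end{proof}

\section{Energy reachability games that remain hard}

For fixed~$d$, our algorithms run in polynomial time even when $1/\eps$ is
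polylogarithmic in the capacities. Simple reductions show that the
tolerance cannot be much smaller, and that the bound on $d$ and the initial
reserve are both needed, unless $\textsf{PTIME}=\PSPACE$.

\begin{proposition}\label{prop-limits}
The following problems on one-player arenas are \PSPACE-hard:
\begin{enumerate}
\item for each fixed integer $c\geq1$, gap reachability with one strict
  resource and $\eps\geq2^{-(\log_2U_1)^{1/c}}$;
\item gap reachability with $\eps=1/2$, when $d$ is part of the input;
\item gap reachability with two strict or two weak resources, when the
  relaxation raises the capacities by any amount but keeps the lower
  bounds and initial levels;
\item exact capacity minimization, with one strict or two weak resources.
\end{enumerate}
\end{proposition}

\begin{proof}
Reachability with one strict resource of capacity $U\geq1$ and initial
level $0$ is \PSPACE-hard~\cite{FJ13,HMR19}. Items 1, 3 and~4 start from
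such an instance.

1. Let $m$ be least with $2^m>U$. Multiply the weights and the capacity by
$K=2^{m^c}$, and take $\eps=2^{-m}$, which meets the stated condition. All
levels are multiples of $K$ and $\eps KU<K$, so the relaxation adds no
feasible path.

2. With capacities equal to~$1$, the relaxation changes nothing. Such
arenas simulate linear-bounded automata. The state stores the control state
and the head position, and there is one resource for each pair of a cell
and a letter. Reading a letter subtracts $1$ from its resource, and writing
a letter, on a separate edge, adds $1$ to its resource.

3. Replace each weight $w$ with $(w,-w)$, and start from $(0,U)$ with both
capacities equal to~$U$. As long as the lower bounds hold, the levels have
the form $(x,U-x)$ with $0\leq x\leq U$. The upper bounds play no role.

4. For one strict resource, begin with two edges of weights $+U$ and~$-U$.
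With capacity~$U$, they force the level to be~$0$. For two weak resources,
use the arena of item~3 preceded by an edge of weight $(-U,0)$. In both
cases, $W^*\leq U$ if and only if the original instance is positive.
\end{proof}

\section{Conclusion}

With a fixed number of resources, the hardness of one-player energy games
comes from instances whose answer changes under a very small change of the
bounds. With a relative tolerance, one linear program of polynomial size
handles strict, weak and soft upper bounds, for reachability and for
infinite runs. It also handles reachability in a random environment, up to
a deadline written in binary.

Two cases fall outside our proof. The first is that of two-player arenas,
where winning is no longer described by linear constraints on an occupation
measure. The second is that of stochastic arenas without a deadline, where
a good strategy may wait for an event of doubly exponentially small
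probability, which our linear program does not resolve. It would also be
useful to turn Theorem~\ref{thm-mp}, which is only a decision procedure,
into the construction of a small controller that is safe forever.

\end{document}
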